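# Optimal Quantum Circuit Compression for Driven Spin Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trotter circuits for free-fermion spin chains can be compressed to a size that does not depend on the number of time-steps. We determine how far the circuits of other spin models can be compressed. We consider any translation-invariant, finite-range family of Pauli terms on a $d$-dimensional lattice, with bounded couplings that vary arbitrarily in space and time. We show that the number of nested commutators of these terms has an exponential growth rate $\kappa$, and that $\kappa=0$ exactly when the model splits into finite clusters and free fermions. For every other model, the worst-case number of gates needed to evolve $N$ sites for time $T$ with error $\varepsilon$ is
$$NT\exp\Big(\big(\sqrt{2\kappa}+o(1)\big)\sqrt{\ln(N\sqrt T/\varepsilon)}\Big).$$
Here $N\to\infty$, $T\ge1$, $\varepsilon$ is below an absolute constant, and $\ln(T/\varepsilon)=o(N^{1/d})$. The upper bound uses only rotations about the terms of the Hamiltonian. The lower bound allows arbitrary two-qubit gates, connectivity and ancillas. For the general nearest-neighbor qubit chain, $\kappa=\ln\frac{3+\sqrt{13}}2$.

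## 1. Introduction

The simplest way to simulate a time-dependent spin Hamiltonian on a quantum computer is a Trotter circuit, whose depth is proportional to the number of time-steps. Camps et al. [1] and Kökcü et al. [2, 3] showed that this dependence can be removed for free fermions. Their fusion and turnover operations reduce any such circuit on a chain of $N$ spins to depth $O(N)$, however the couplings vary in space and time. This leaves open how much compression is possible for other models, and which property of a model decides it.

The general simulation bounds do not answer these questions. Poulin et al. [4] showed that circuits of size polynomial in $N$, $T$ and $1/\varepsilon$ exist for arbitrary time dependence. The Magnus method of Sharma and Tran [5] gives $O((NT)^{1+1/p})$ gates at constant error, for any fixed $p$. Haah et al. [6] obtain $NT\operatorname{polylog}(NT/\varepsilon)$ gates, provided that the couplings are piecewise slowly varying and efficiently computable. They also prove a lower bound of $NT$ up to logarithmic factors.

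In this paper we determine the overhead above $NT$, including the leading constant in its exponent, for every translation-invariant Pauli model that does not reduce to free fermions and finite clusters. In the range of parameters given in the abstract, it depends on a single algebraic invariant, the growth rate $\kappa$ of nested commutators. Three consequences follow in that range.

- Polylogarithmic overhead is possible only for free fermions and finite clusters. This remains true if any fixed number of derivatives of the couplings is bounded, so the computability assumption in [6] cannot be dropped.
- Compressed product formulas are optimal to leading order in the exponent. Ancillas and long-range gates do not improve the constant.
- Choosing the circuit at random in each run does improve the constant, and we determine by how much.

The formula has a short explanation. There are about $e^{\kappa j}$ commutators of order $j$ per site. With a budget of $D$ gates per site and unit time, we can correct the errors of order $j$ once in every interval of length $e^{\kappa j}/D$. We show that the remaining error is essentially the product of those lengths that are smaller than one, which is about $\exp(-(\ln D)^2/2\kappa)$. Conversely, a tree of commutators writes about $D$ independent bits of this amplitude into the evolution operator in unit time.

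Section 2 states the problem and the results, and Section 3 collects elementary properties of Pauli rotations. Section 4 presents the compression algorithm. Section 5 analyzes the growth rate, and Section 6 proves the lower bounds. Section 7 treats specific models, and Section 8 concludes.

## 2. Problem statement and main results

### 2.1. Spin models and drivings

Place $q$ qubits on each site of $\mathbb Z^d$. A *string* is a tensor product of Pauli matrices and identities with finite support. A *model* consists of finitely many nonidentity strings and all their translates. These are its *generators*. Each generator acts on at most $r$ sites, and at most $m$ generators act on any site. Constants may depend on the model.

Let $\Lambda$ be a cube of $N$ sites. A *driving* is a Hamiltonian
$$H(t)=\sum_{g\subset\Lambda}J_g(t)\,g,\qquad |J_g(t)|\le1,\qquad 0\le t\le T,$$
where $g$ runs over the generators supported in $\Lambda$ and the couplings $J_g$ are measurable. We write $U$ for its evolution operator at time $T$.

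A *native gate* is a rotation $e^{\mathrm i\varphi g}$ about a generator. A Trotter circuit with $n_t$ layers of commuting native gates and angles at most $\Delta t$ is the evolution operator of a piecewise constant driving with $T=n_t\Delta t$.

For lower bounds, a *circuit* may apply arbitrary two-qubit gates to arbitrary pairs of qubits. It may use any number of ancillas, which start in $|0\rangle$ and are discarded. Let $G(N,T,\varepsilon)$ be the least number of gates that suffices to implement $U$ within diamond distance $\varepsilon$ for every driving. Define $G_{\rm mix}(N,T,\varepsilon)$ in the same way, but allow any probability mixture of circuits that each respect the gate bound.

### 2.2. Growth of a model

A nonzero nested commutator $[g_j,[\dots,[g_2,g_1]]]$ of generators is a multiple of a string. We call $g_1,\dots,g_j$ its *letters*. The *order* of a string is the least $j$ for which it arises in this way. Let $\gamma_j$ be the number of strings of order at most $j$, counted up to translation.

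The *frustration graph* joins two generators when they anticommute. The letters of a nonzero nested commutator lie in one connected component $\mathcal C$ of this graph. We write $\mathcal L(\mathcal C)$ for the set of strings that arise from $\mathcal C$.

**Definition 2.1 (Free model).** A component $\mathcal C$ is *free-fermionic* if the strings $P\in\mathcal L(\mathcal C)$ can be labeled injectively by two-element subsets $e(P)$ of a set of modes, with the following property. Two strings $P,Q$ anticommute exactly when their labels share one mode, and then $e(PQ)=e(P)\triangle e(Q)$. A model is *free* if each of its components is finite or free-fermionic.

These are the multiplication rules, up to phases, of products of two Majorana operators.

### 2.3. Main results

**Theorem 2.2 (Growth).** For every model, $\kappa=\lim_{j\to\infty}j^{-1}\ln\gamma_j$ exists and is finite. If the model is free, then $\gamma_j=O(j^{2d})$. Otherwise $\kappa>0$.

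For $0<\theta<1$, define
$$D(\theta)=\min_{1\le k\le1+\ln(1/\theta)}\big(\gamma_1\gamma_2\cdots\gamma_k/\theta\big)^{1/k}.\tag{2.1}$$
For a free model, the largest allowed $k$ gives $D(\theta)=O(\ln^{2d}(2/\theta))$. Otherwise, $k\approx\sqrt{2\ln(1/\theta)/\kappa}$ gives
$$\ln D(\theta)\le\big(\sqrt{2\kappa}+o(1)\big)\sqrt{\ln(1/\theta)}\qquad(\theta\to0).\tag{2.2}$$

**Theorem 2.3 (Compression).** Let $T\ge1$, $0<\varepsilon\le1$ and $\theta=\varepsilon/(2mNT)$. Let $D=D(\theta)$, and let $k$ attain the minimum in (2.1). For every driving, Algorithm 1 gives a circuit of native gates, without ancillas, that has depth $O(k^{d+4}DT)$ and is within $\varepsilon$ of $U$ in the spectral norm. If the driving is constant on each of $n_t$ time intervals, the circuit can be computed with $(n_t+DT)ND^2k^{O(1)}$ exact arithmetic operations, up to a constant factor.

In particular, $G\le NT\operatorname{polylog}(NT/\varepsilon)$ for free models.

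**Theorem 2.4 (Optimal size).** There is an absolute constant $\varepsilon_0>0$ with the following property. Fix a model that is not free. Let $N\to\infty$ with $T\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\ln(T/\varepsilon)=o(N^{1/d})$. Then
$$G(N,T,\varepsilon)=NT\exp\Big(\big(\sqrt{2\kappa}+o(1)\big)\sqrt{\ln(N\sqrt T/\varepsilon)}\Big),$$
$$G_{\rm mix}(N,T,\varepsilon)=NT\exp\Big(\big(\sqrt{\kappa}+o(1)\big)\sqrt{\ln(NT/\varepsilon)}\Big).$$
The upper bounds use native gates and no ancillas. The lower bounds hold already for piecewise constant drivings. If the couplings are required to be smooth with their first $s$ derivatives bounded by $1$, for a fixed $s$, the lower bounds hold with $\kappa/(s+1)$ in place of $\kappa$.

Throughout, $L=\ln(NT/\varepsilon)$.

### 2.4. Related work

The closest gate bounds are those of [4, 5, 6]. For time-independent Hamiltonians, recent work obtains product formulas with polylogarithmic overhead [7] and lattice circuits with logarithmic depth overhead [8]. Theorem 2.4 shows that neither result extends to arbitrary drivings. Mackay et al. [9] study arbitrary driving for a different resource, the rank of an approximation across a cut.

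Free-fermion Pauli models and the Lie algebras generated by Pauli strings are classified in [10, 11, 12]. The dichotomy in Theorem 2.2 is a counterpart of those results for commutator length. We prove it directly, because we need control of the exact growth rate.

Several of our tools are borrowed.

- Iterated changes of frame with local norms are standard in the theory of prethermalization [13].
- The sampling step is qDRIFT [14, 15], analyzed with martingales as in [16].
- Exact small-angle identities like Lemma 3.2(ii) appear in [17].
- The commutator estimates in Lemma 6.1 are of Solovay–Kitaev type [18], and the final counting of circuits is in the spirit of [6].
- Proposition 5.5 is modeled on the Hammersley–Welsh comparison of self-avoiding walks with bridges [19]. It uses Lazard elimination [20] where they cut a walk.

## 3. Elementary properties of Pauli rotations

Let $\mathcal L_j$ be the set of strings that arise from nested commutators of at most $j$ generators supported in $\Lambda$. Then $|\mathcal L_j|\le N\gamma_j$. The lemmas of this section also hold on the infinite lattice.

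**Lemma 3.1.** (i) If $P\in\mathcal L_i$ and $Q\in\mathcal L_j$ anticommute, then $PQ\in\mathcal L_{i+j}$ up to a phase.

(ii) The letters of a string in $\mathcal L_j$ form a connected subgraph of the frustration graph. They cover at most $rj$ sites, in a region of diameter $O(j)$. Moreover, $\gamma_j\le e^{O(j)}$.

*Proof.* By the Jacobi identity, $\operatorname{ad}_Q$ is a linear combination of products of the maps $\operatorname{ad}_g$, with one factor for each letter of $Q$. One of these products does not annihilate $P$, which proves (i).

Each letter after the first anticommutes with the product of the previous letters, and hence with one of them. This gives connectedness. The frustration graph has bounded degree, so a given vertex lies in $e^{O(j)}$ connected sets of at most $j$ vertices. Each such set has at most $2^j$ subproducts. ∎

The next lemma gives two native implementations of a rotation about a string. The first has few gates, and the second has small angles.

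**Lemma 3.2.** Let $R\in\mathcal L_\ell$.

(i) Every rotation $e^{\mathrm i\varphi R}$ is a product of at most $2\ell-1$ native gates.

(ii) If $|\varphi|\le1$, it is also a product of fewer than $3^\ell$ native gates with angles at most $2|\varphi|^{1/\ell}$.

Both products use only the letters of $R$.

*Proof.* Let $R=\mathrm iQP$, where $Q$ is a generator that anticommutes with $P$. Then
$$e^{\mathrm iaQ}Pe^{-\mathrm iaQ}=\cos(2a)P+\sin(2a)R.\tag{3.1}$$
Taking $a=\pi/4$ proves (i) by induction.

For (ii), put $x=|\varphi|^{1/\ell}$ and $a=\frac12\arcsin x$. Given $|b|\le\pi/2$, write $\cos b+\mathrm i\sin b\cos(2a)P=\rho e^{2\mathrm ib'P}$ with $\rho\ge0$ and $|b'|\le|b|$. Since $R$ anticommutes with $P$, (3.1) gives
$$e^{-\mathrm ib'P}e^{\mathrm iaQ}e^{\mathrm ibP}e^{-\mathrm iaQ}e^{-\mathrm ib'P}=\rho+\mathrm i\,x\sin b\,R.$$
This is the rotation about $R$ by the angle $\arcsin(x\sin b)$. By induction on $j$, a rotation about a string in $\mathcal L_j$ by an angle at most $\arcsin(x^j)$ is a product of at most $2\cdot3^{j-1}-1$ native gates with angles at most $\arcsin x\le2x$. Take $j=\ell$. ∎

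The last lemma cuts a nested commutator into pieces at a prescribed generator.

**Lemma 3.3.** Suppose that exactly $\mu\ge1$ letters of a nonzero nested commutator anticommute with a generator $c$, counting multiplicity. Then its letters can be partitioned into the letters of $\mu$ nonzero nested commutators, each of which anticommutes with $c$.

*Proof.* Mark those $\mu$ letters. A *piece* is a nested commutator whose innermost letter is marked and whose other letters are unmarked. We claim that the given commutator is a linear combination of Lie monomials in $\mu$ pieces, where each monomial uses every letter once.

Up to the first marked letter $b$, the commutator is $b$ or $[b,Y]=-\operatorname{ad}_Yb$. The Jacobi identity expands the latter into pieces. Each later unmarked letter acts as a derivation, so in each resulting term it joins one piece. Each later marked letter is a new piece. This proves the claim.

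Some monomial is nonzero, and so are all its pieces. Each piece anticommutes with $c$ because it has exactly one marked letter. ∎

## 4. Circuit compression with multiple time scales

In this section we prove Theorem 2.3 and the upper bounds in Theorem 2.4. We extend the driving by zero so that $T$ is an integer. This at most doubles $T$.

### 4.1. Schedules

A *schedule* is an integrable anti-Hermitian function of time, together with a decomposition by degree,
$$A(t)=\sum_{i\ge1}A_i(t),\qquad A_i(t)=\sum_{P\in\mathcal L_i}a_{i,P}(t)\,\mathrm iP.$$
It generates a unitary through $V'=AV$. By Lemma 3.1, we can assign degree $i+j$ to a commutator of terms of degrees $i$ and $j$. On a time interval $I$, we measure a term $X=\sum_Px_P(t)\,\mathrm iP$ by
$$\|X\|_I=\max_{y\in\Lambda}\ \sum_{P\text{ acts on }y}\ \int_I|x_P(t)|\,dt.$$

Let $F$ have degree $j$, and let $\Omega(t)$ be its integral from the start of $I$. If $X$ has degree $i$, then
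$$\|[\Omega,X]\|_I\le2r(i+j)\,\|F\|_I\,\|X\|_I.\tag{4.1}$$
Indeed, each coefficient of $\Omega(t)$ is bounded by the integral over $I$ of the modulus of the corresponding coefficient of $F$. A pair of strings contributes at $y$ only if one of them acts on $y$ and the other overlaps it. Summing over the at most $rj$ or $ri$ possible sites of overlap gives (4.1).

The substitution $V=e^\Omega\tilde V$ replaces $A$ by
$$\tilde A=A-F+\sum_{n\ge1}(-\operatorname{ad}_\Omega)^n\Big(\frac A{n!}-\frac F{(n+1)!}\Big).\tag{4.2}$$
If $\int_IF=0$, then $\Omega$ vanishes at both ends of $I$. In that case $A$ and $\tilde A$ generate the same unitary on $I$.

### 4.2. The compression algorithm

Fix $0<\theta<1$, and let $k$ attain $D=D(\theta)$. Comparing $k$ with $k-1$ in (2.1) gives $\gamma_k\le D$, which is also clear when $k=1$. Set $K=192\,rmk^2$. For $j\le k$, let $\tau_j$ be the largest power of two not exceeding $\gamma_j/(KD)$. For $j>k$, put $\tau_j=\tau_k$.

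Define $v_i=\prod_{j\le i}K\tau_j$, with $v_0=1$. The factors are nondecreasing and at most $1$, so
$$v_iv_j\le v_{i+j},\qquad v_i\le v_k\le\theta\quad(i\ge k).\tag{4.3}$$

The algorithm inserts segments of auxiliary time. A *window of level $j$* is one of the $T/\tau_j$ consecutive intervals of original length $\tau_j$, together with all segments inserted inside it or at its end. It is a union of windows of level $j-1$.

> **Algorithm 1: Compression of an arbitrary driving.**
>
> *Data:* a driving $H$ and a tolerance $\theta$. *Result:* a circuit of native gates.
>
> 1. Set $A=A_1=-\mathrm iH$.
> 2. For $j=1,\dots,k$, and for each window $I$ of level $j$:
>    - Compute $\varphi_P=\int_Ia_{j,P}\,dt$ for all $P\in\mathcal L_j$.
>    - Append to $I$ a segment on which $A=0$. On this segment let $B$ be a *pulse train* of degree $j$, in which each term $\mathrm i\varphi_PP$ is switched on for one unit of auxiliary time. Strings whose letters overlap are never on together.
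>    - Update $A$ on the extended window by (4.2), with $F=A_j-B$.
> 3. Return the rotations $e^{\mathrm i\varphi_PP}$ of all pulse trains in time order, each expanded by Lemma 3.2(i).

Pass $j$ preserves the unitary, because $\int_IF=0$. It replaces $A_j$ by pulse trains and otherwise changes only degrees above $j$. Pulse trains from different passes occupy disjoint segments. At the end, $A_1+\dots+A_k$ therefore generates exactly the returned circuit. It remains to bound the higher degrees.

**Lemma 4.1.** After the last pass,
$$\sum_{i>k}2^i\sum_P\int|a_{i,P}|\,dt\le4mNT\theta.$$

*Proof.* Put $x=1/(12k)$ and $z_j=4(1-x)^{6(j-1)}$, so that $z_{k+1}\ge2$. We show that after $j-1$ passes, every window $I$ of level $j$ satisfies
$$\sum_{i\ge1}\frac{z_j^i}{v_{i-1}}\|A_i\|_I\le4m\tau_j.\tag{4.4}$$
For $j=1$ this follows from $\|A_1\|_I\le m\tau_1$.

Assume (4.4) for some $j\le k$, and take all norms on the extended window. We have $\|B\|\le\|A_j\|$, and hence
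$$\|F\|\le2\|A_j\|\le\frac{8m\,v_j}{Kz_j^j},\qquad 2rj\,\|F\|\,\frac{z_j^j}{v_j}\le x.$$
For $X$ of degree $i$, repeated use of (4.1) gives
$$\frac1{n!}\|\operatorname{ad}_\Omega^nX\|\le\frac{(2r\|F\|)^n}{n!}\prod_{p=1}^n(i+pj)\,\|X\|\le(2rj\|F\|)^n\binom{i+n}n\|X\|.$$
This term has degree $i+nj$, and $v_{i+nj-1}\ge v_{i-1}v_j^n$ by (4.3). Therefore
$$\sum_{n\ge1}\frac{z_{j+1}^{i+nj}}{v_{i+nj-1}}\,\frac{\|\operatorname{ad}_\Omega^nX\|}{n!}\le\big((1-x)^{-i-1}-1\big)\frac{z_{j+1}^i}{v_{i-1}}\|X\|.$$

Apply this to $X=A_i$ for every $i$, and to $X=F$. Use $\|B\|\le\|A_j\|$, $\|F\|\le2\|A_j\|$ and
$$1+3\big((1-x)^{-i-1}-1\big)\le(1-x)^{-6i}.$$
From (4.2) we obtain
$$\sum_i\frac{z_{j+1}^i}{v_{i-1}}\|\tilde A_i\|\le\sum_i\frac{z_{j+1}^i(1-x)^{-6i}}{v_{i-1}}\|A_i\|\le4m\tau_j.$$
Summing over the windows of level $j$ in a window of level $j+1$ proves (4.4) for $j+1$.

Finally, sum (4.4) for $j=k+1$ over all windows and all sites, and use (4.3). ∎

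*Proof of Theorem 2.3.* By Duhamel's formula and Lemma 4.1, omitting the degrees above $k$ changes the unitary by at most $mN\lceil T\rceil\theta\le\varepsilon$.

The letters of a string in $\mathcal L_j$ overlap those of $O(j^d\gamma_j)$ other such strings. Greedy coloring therefore gives a pulse train of native depth $O(j^{d+1}\gamma_j)$. There are $T/\tau_j\le2KDT/\gamma_j$ trains of degree $j$. The total depth is $O(k^{d+4}DT)$, and the total size is $O(k^4DNT)$.

Only degrees up to $k$ have to be computed. The time-steps, windows and pulses divide time into $n_t+O(k^{d+4}DT)$ intervals. By induction using (4.2), the coefficients of $A_i$ on each interval are polynomials of degree less than $i$. Each pass evaluates $k^{O(1)}$ commutators per interval, and each commutator involves $O(Nk^d\gamma_k^2)$ pairs of strings. Since $\gamma_k\le D$, the operation count follows. ∎

### 4.3. Sampling the remainder

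Omitted terms can add up coherently. Sampling them allows a larger value of $\theta$.

*Proof of the upper bounds in Theorem 2.4.* Run Algorithm 1 with the pulses applied one at a time. Omit the degrees above a suitable $k'=O(L)$. By Lemma 4.1, this causes an error of at most $\varepsilon/16$. Let $R=\sum_P\rho_P(t)\,\mathrm iP$ be the sum of the remaining degrees above $k$. We can divide time into $M=mNT$ intervals, on each of which $\sum_P\int|\rho_P|\le\theta$.

Independently in each interval, choose a pair $(t,P)$ with density $|\rho_P(t)|/\theta$, and choose nothing with the remaining probability. Insert $\exp(\mathrm i\theta\operatorname{sgn}(\rho_P(t))P)$ into the pulse circuit at time $t$. An insertion splits at most one pulse. The resulting random circuit $\hat U$ thus has at most $NT\,D(\theta)L^{O(1)}$ native gates.

Pass to the interaction picture of the pulses. There the $p$th interval contributes a unitary $W_p$ to the exact evolution and a random unitary $Y_p$ to $\hat U$. The first-order terms of $W_p$ and $\mathbb EY_p$ agree, and both remainders are at most $\theta^2/2$. Hence
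$$\|\mathbb E\hat U-U\|\le\varepsilon/16+M\theta^2.\tag{4.5}$$

*Mixtures.* Put $E=\hat U-U$. For any state $\varrho$, possibly entangled with a reference system,
$$\mathbb E\,\hat U\varrho\hat U^*-U\varrho U^*=(\mathbb EE)\varrho U^*+U\varrho(\mathbb EE)^*+\mathbb E\,E\varrho E^*.$$
The last term is positive, and $E^*E=-U^*E-E^*U$. The trace norm of the sum is therefore at most $4\|\mathbb EE\|$. By (4.5), the choice $\theta=\sqrt{\varepsilon/(8M)}$ suffices.

*A single circuit.* The martingale $\mathbb E[Y_M\cdots Y_1\mid Y_1,\dots,Y_p]$ has increments of norm at most $2\theta$. We use the matrix Azuma inequality [21, Theorem 7.1]. For a sum of $M$ Hermitian $n\times n$ martingale differences of norm at most $b$, it states that the largest eigenvalue is at least $u$ with probability at most $n\exp(-u^2/(8Mb^2))$.

Apply it to the Hermitian dilation, with $n=2^{qN+1}$. Some outcome satisfies $\|\hat U-\mathbb E\hat U\|=O(\theta\sqrt{MN})$. If $\theta$ is a sufficiently small constant times $\varepsilon/(N\sqrt T)$, this outcome is within $\varepsilon/2$ of $U$ in the spectral norm, and so within $\varepsilon$ in diamond distance.

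Both upper bounds now follow from (2.2). ∎

## 5. Free and nonfree models

In this section we prove Theorem 2.2. We also show that the growth rate is approached by strings that can be joined end to end, which is what the lower bound needs.

Products of strings are taken up to phase. We write $\omega(P,Q)\in\mathbb F_2$ for the bilinear form that equals $1$ when $P$ and $Q$ anticommute, and $P[x]$ for the translate of $P$ by $x$. Up to translation there are finitely many components, and the finite ones contribute $O(1)$ to $\gamma_j$.

### 5.1. Links and chains

Fix an infinite component $\mathcal C$.

**Lemma 5.1.** There are generators $g_i\in\mathcal C$, $i\in\mathbb Z$, such that $\omega(g_i,g_j)=1$ exactly when $|i-j|=1$, and $g_{i+p}=g_i[w]$ for some $p\ge1$ and $w\ne0$.

*Proof.* The component contains two translates $g$ and $g[u]$ with $u\ne0$. Consider the walks of positive length in $\mathcal C$ that end at a translate of their first vertex. Define the speed of such a walk as $\langle u,\text{displacement}\rangle/\text{length}$.

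If a walk is longer than the number of generator types, we can cut out a subwalk between two translates and close the gap by a translation. This gives two shorter walks of the same kind, one of which is at least as fast. The maximal speed is therefore attained, and it is positive.

Repeat a fastest walk periodically. An edge between nonconsecutive vertices would shorten a walk over several periods and give a higher speed. ∎

The *height* of $x\in\mathbb Z^d$ is $h(x)=\langle w,x\rangle$. Consider the half-infinite strings
$$\chi_-=\prod_{i<0}g_i,\qquad\chi_+=\prod_{i\ge0}g_i.$$
Choose $K_0$ so that $\chi_-$ is supported at heights at most $K_0$ and $\chi_+$ at heights at least $-K_0$. Their supports overlap in a finite set, and $\omega(\chi_-,\chi_+)=1$.

**Definition 5.2 (Links and chains).** Let $x,y$ be translations that preserve $\mathcal C$, with $h(y)-h(x)>2K_0$. A *link* with ends $x,y$ is a string in $\mathcal L(\mathcal C)$ that agrees with $\chi_+[x]$ at all heights at most $h(x)+K_0$, and with $\chi_-[y]$ at all heights at least $h(y)-K_0$. A *chain* of size $\beta$ and order $\ell$ is a set $S$ of $\beta$ links that have the same ends and order at most $\ell$. We write $S_i=S[(i-1)(y-x)]$.

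**Lemma 5.3.** Strings from $S_i$ and $S_j$ anticommute if $|i-j|=1$ and commute if $|i-j|\ge2$. The products $P_1\cdots P_n$ with $P_i\in S_i$ are distinct, and they form a chain of size $\beta^n$ and order $n\ell$.

*Proof.* Nonconsecutive links have disjoint supports. Consecutive links overlap only within height $K_0$ of their common end, where they agree with the same translate of $\chi_-$ and $\chi_+$. The members of $S_i$ differ only strictly between their two overlap regions, where no other $S_j$ acts. So the product determines its factors. It is a link, and Lemma 3.1(i) bounds its order. ∎

Let $\kappa_*$ be the supremum of $(\ln\beta)/\ell$ over all chains in all infinite components. Put $\kappa_*=0$ if there is no infinite component.

### 5.2. Free fermions

**Proposition 5.4.** An infinite component without a chain of size two is free-fermionic.

*Proof.* For $g\in\mathcal C$, consider the map $P\mapsto Pg^{\omega(P,g)}$. These maps generate a group $\Gamma$ that preserves products and $\omega$. It also acts on infinite strings. Adjacent generators lie in the same orbit, so $\mathcal L(\mathcal C)=\Gamma g_0$.

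Every segment $g_{[a,b]}=g_a\cdots g_b$ belongs to $\mathcal L(\mathcal C)$. Call a nonidentity string $Z$ a *detour* if $g_{[a,b]}Z\in\mathcal L(\mathcal C)$ for all sufficiently large $-a$ and $b$. If $Z$ is a detour and $n$ is a large multiple of $p$, then $g_{[-n,n-1]}$ and $g_{[-n,n-1]}Z$ form a chain of size two. Hence there are no detours.

Put $\Xi=\chi_-\chi_+$. A generator of $\mathcal C$ that anticommuted with $\Xi$ would be a detour. Therefore $\Gamma$ fixes $\Xi$.

Take the orbit $\mathcal M=\Gamma\chi_-$ as the set of modes. We claim that for $X,Y\in\mathcal M$,
$$\omega(X,Y\Xi)=1\iff X=Y.\tag{5.1}$$
Write $X=f\chi_-$ and $Y=f'\chi_-$ with $f,f'\in\Gamma$, so that $Y\Xi=f'\chi_+$. If $X=Y$, we may take $f=f'$, and invariance of $\omega$ gives the value $1$.

Conversely, suppose that the value is $1$. For large $-a$ and $b$, the strings
$$f\,g_{[a,-1]}=g_{[a,-1]}\,X\chi_-,\qquad f'g_{[0,b]}=g_{[0,b]}\,Y\chi_-$$
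belong to $\mathcal L(\mathcal C)$ and anticommute. Their product $g_{[a,b]}XY$ therefore belongs to $\mathcal L(\mathcal C)$. Since $XY$ is not a detour, $X=Y$. This proves (5.1).

For modes $X,Y,Y'$, bilinearity and (5.1) give
$$\omega(X,YY')=\delta_{XY}+\delta_{XY'}.\tag{5.2}$$
The generator $g_0$ is the product of the modes $\chi_-$ and $\chi_-g_0$. Hence every $P\in\Gamma g_0$ is a product of two distinct modes. By (5.2), these are exactly the modes that anticommute with $P$. Let $e(P)$ be this pair. It determines $P$, and (5.2) gives the rules of Definition 2.1. ∎

### 5.3. Chains attain the growth rate

A general string need not anticommute with any generator near its ends, so it may not extend cheaply to a link. The next proof shows that this does not affect the growth rate.

**Proposition 5.5.** The limit $\kappa$ exists and equals $\kappa_*$.

*Proof.* By Lemma 5.3, a chain gives $\beta^n$ strings of order at most $n\ell$ in a ball of radius $O(n)$. Hence $\liminf j^{-1}\ln\gamma_j\ge\kappa_*$. The limit superior $\bar\kappa$ is finite by Lemma 3.1. Suppose that $\bar\kappa>\kappa_*$.

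We count the strings $P$ that have at most $k$ letters, the innermost of which is a fixed generator of an infinite component $\mathcal C$. All letters lie within distance $O(k)$ of the origin. Let $[a,b]$ be the range of heights that they cover. Below, $C$ denotes constants that depend only on the model.

*Step 1: extension to a link.* An *axis* is a translate of the path $(g_i)$ that lies in $\mathcal C$. Every generator $c\in\mathcal C$ starts an induced path that follows an axis upward after at most $C$ steps. This is clear if $c$ is on an axis. Otherwise, take a shortest path to an axis, and leave its last vertex off the axis through the neighbor of highest index on the axis. The bound is uniform because $\mathcal C$ has finitely many generators up to the translations that preserve it. Fix such an upward ray for each $c$, and similarly a downward ray.

Let $Q\in\mathcal L(\mathcal C)$ be supported at heights in $[a,b]$, and let it anticommute with a generator $c_+$. On the upward ray $c_+=e_0,e_1,\dots$, let $e_t$ be the last vertex that anticommutes with $Q$. For every $u\ge t$, the string
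$$Q'=Q\,e_te_{t+1}\cdots e_u$$
arises from $Q$ by successive commutators, and it anticommutes with $Q$. Stop at the first end of a period, $e_u=g_{-1}[y]$, that lies above height $b+C$.

Suppose that $Q'$ anticommutes with a generator $c_-$ whose support meets the heights $[a,b]$. Extend $Q'$ in the same way along the downward ray of $c_-$, and stop at $g_0[x]$ below height $a-C$. For sufficiently large $C$, only the upward axis contributes near the top and only the downward axis contributes near the bottom. The result is then a link with ends $x,y$.

If $c_+$ and $c_-$ are within height $\lambda=O(k)$ of $b$ and $a$ respectively, we have added at most $C(\lambda+1)$ letters. The added factor is determined by $c_\pm$ and four indices, and multiplication by a fixed factor is injective. By the definition of $\kappa_*$, the number of such strings $Q$ that have order at most $j$ and lie within distance $O(k)$ of the origin is at most
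$$k^{O(1)}e^{\kappa_*(j+C\lambda)}.\tag{5.3}$$

*Step 2: short strings.* Fix $\eta>0$, and suppose that $b-a\le\eta k$. Take $Q=P$, and let $c_+$ be any generator that anticommutes with $P$. The outermost letter serves, or any neighbor if $P$ is a generator. Since $Q'$ anticommutes with $P$, it anticommutes with some letter $c_-$ of $P$.

By (5.3), there are at most $k^{O(1)}e^{\kappa_*(1+C\eta)k}$ such strings. Choose $\eta$ so that $\kappa_*(1+C\eta)<\bar\kappa$.

*Step 3: long strings.* Suppose that $b-a>\eta k$. Fix $0<\delta\le\eta/3$, and let $k$ be large. By connectedness, at least $\delta k/C$ distinct letters lie within height $\delta k$ of $b$, and each of them anticommutes with some letter. Each of the at most $k$ letters anticommutes with at most $C$ generators. By averaging, one of the letters near $b$ anticommutes with at most $C/\delta$ letters, counting multiplicity. Call it $c_+$, and choose $c_-$ near $a$ in the same way.

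Apply Lemma 3.3 with $c_-$. One of the pieces contains a letter that anticommutes with $c_+$. Apply Lemma 3.3 to that piece with $c_+$. The product of the new pieces anticommutes with $c_-$, so one of them does. We obtain
$$P=Q\,P_1\cdots P_\mu,\qquad\mu\le C/\delta,$$
where the orders of the factors sum to at most $k$, and $Q$ anticommutes with both $c_+$ and $c_-$.

The heights of $c_+$ and $c_-$ differ by at least $\eta k/3-C$. Hence $Q$ has order $j\ge\eta k/C$. The upward ray of $c_+$ stays away from $c_-$, so $Q'$ still anticommutes with $c_-$, and (5.3) applies with $\lambda=\delta k$.

The other factors are bounded in number. They have at most $e^{\bar\kappa(k-j)+o(k)}$ possible values in total, including their positions and orders. The number of long strings is therefore at most
$$\exp\big(\bar\kappa k-(\bar\kappa-\kappa_*)\eta k/C+C\kappa_*\delta k+o(k)\big).$$

For small $\delta$, both the short and the long strings have a growth rate below $\bar\kappa$. This is a contradiction. ∎

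*Proof of Theorem 2.2.* Proposition 5.5 gives the limit. If the model is not free, Proposition 5.4 gives a chain of size two, so $\kappa=\kappa_*>0$.

In a free-fermionic component, the label of a string is contained in the union of the labels of its letters. Once the innermost letter is fixed, a string of order at most $j$ draws its letters from $O(j^d)$ generators. It therefore has $O(j^{2d})$ possible labels. ∎

## 6. Lower bounds for arbitrary circuits

Fix an integer $s\ge0$ and a chain $S$ of size $\beta\ge2$ and order $\ell\ge2$. Put $\nu=(s+1)\ell$. Constants in this section may depend on these choices. For $s=0$, a driving is *admissible* if it is piecewise constant. For $s\ge1$, it is admissible if its couplings are smooth and their first $s$ derivatives are bounded by $1$.

A native rotation by an angle $|\psi|\le2$ is produced by an admissible pulse of duration $O(|\psi|^{1/(s+1)})$. We use a rectangular pulse for $s=0$ and a rescaled smooth bump otherwise. Such pulses can be concatenated and reversed. By Lemma 3.2(ii), there is a constant $C_0\ge1$ such that a rotation about a link by an angle $|\varphi|\le1$ takes time at most $C_0|\varphi|^{1/\nu}$.

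### 6.1. A tree of commutators

Define
$$a_i=\big(2C_0(4\beta)^i\big)^{-\nu},\qquad\alpha_n=a_1\cdots a_n,\qquad\ln\frac1{\alpha_n}=\frac{\nu n^2}2\ln(4\beta)+O(n).\tag{6.1}$$
The following lemma controls $\beta^n$ coefficients in unit time. The strings share their outer commutators, so these can have large angles.

**Lemma 6.1.** Let $n\ge3$ and $0<\alpha\le\alpha_n$. Assign an arbitrary sign $\xi_P$ to each of the $\beta^n$ strings $P\in S_1\cdots S_n$. There is an admissible driving of duration at most $1$, using only letters of $S_1,\dots,S_n$, whose evolution operator $W$ satisfies
$$\Big\|W-I-\mathrm i\alpha\sum_P\xi_PP\Big\|\le\frac\alpha{100}.$$

*Proof.* Put $b_i=2\sin(2a_i)$. Then $a_i\le b_i\le1/\beta$, so $a=\alpha/(b_1\cdots b_{n-1})$ is at most $a_n$.

A unitary of level $n$ is a product $\prod_{Q\in S_n}e^{\pm\mathrm iaQ}$. Its *linear part* is $X=\sum_Q\pm\mathrm iaQ$. For $i<n$, a unitary of level $i$ is
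$$W=\prod_{Q\in S_i}\Phi_Q,\qquad\Phi_Q=(V_QW_QV_Q^*)(V_Q^*W_Q^*V_Q),\qquad V_Q=e^{\mathrm ia_iQ},$$
where the $W_Q$ are independently chosen unitaries of level $i+1$, with linear parts $X_Q$. Set
$$\Delta_Q(Y)=V_QYV_Q^*-V_Q^*YV_Q=\mathrm i\sin(2a_i)[Q,Y].$$
The linear part of $W$ is defined as $X=\sum_Q\Delta_Q(X_Q)$.

By Lemma 5.3, $Q$ anticommutes with every string in $X_Q$, so $\Delta_Q(X_Q)=\mathrm ib_iQX_Q$. The signs at level $n$ can therefore be chosen so that the linear part at level $1$ is $\mathrm i\alpha\sum_P\xi_PP$.

A unitary of level $1$ contains at most $2(2\beta)^i$ rotations about links of $S_i$. Its duration is at most $\sum_i2(2\beta)^iC_0a_i^{1/\nu}\le1$.

To bound the error, put $\rho_n=\beta a$ and $\rho_i=\beta b_i\rho_{i+1}$. Then $\rho_i\le\rho_n$ and $\rho_1=\beta^n\alpha$. We use the identity
$$\Phi_Q-I=\Delta_Q(W_Q-I)\,V_Q^*W_Q^*V_Q$$
and the bound $\|\Delta_Q(Y)\|\le b_i\|Y\|$. By induction, $\|W-I\|\le\rho_i$ at level $i$.

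Let $\epsilon_i$ be the largest value of $\|W-I-X\|$ at level $i$. A product of unitaries $\Phi_Q$ differs from $I+\sum_Q(\Phi_Q-I)$ by at most $\frac12(\sum_Q\|\Phi_Q-I\|)^2$. Hence
$$\epsilon_n\le\tfrac12\rho_n^2,\qquad\epsilon_i\le\beta b_i(\epsilon_{i+1}+\rho_{i+1}^2)+\tfrac12\rho_i^2.$$
It follows that $\epsilon_i/\rho_i\le\epsilon_{i+1}/\rho_{i+1}+2\rho_n$. Since $\nu\ge2$,
$$\epsilon_1\le2n\rho_n\rho_1\le2n\beta^{n+1}(4\beta)^{-2n}\alpha\le\alpha/100.\qquad∎$$

### 6.2. Many distinguishable evolutions

We now repeat this construction in space and time. Let $T'$ be the largest integer with $T'(1+2C_0n')\le T$, where $n'=\lceil\log_\beta T'\rceil$. Then $T'\ge1$ and $T'=\Omega(T/L)$. Divide $[0,T]$ into $T'$ equal slots, and label them by distinct sequences
$$(Q_{n+1},\dots,Q_{n+n'})\in S_{n+1}\times\dots\times S_{n+n'}.$$

In each slot, run a unitary from Lemma 6.1 or its inverse, conjugated successively by $e^{\mathrm i\pi Q_{n+1}/4},\dots,e^{\mathrm i\pi Q_{n+n'}/4}$. By (3.1), this replaces each string $P$ of the linear part by $PQ_{n+1}\cdots Q_{n+n'}$, up to a phase. By Lemma 5.3, different slots use different strings.

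For $n\le L$, all letters involved fit in a cube of side $O(L)$. Under the assumptions of Theorem 2.4, $L=o(N^{1/d})$. So $\Lambda$ contains $N'=\Omega(N/L^d)$ disjoint cubes of this size, and we can drive them in parallel.

Let $\|\cdot\|_F$ be the Frobenius norm, normalized so that strings are orthonormal.

**Lemma 6.2.** Use any $p\ge1$ of these cubes, with $3\le n\le L$ and $0<\alpha\le\alpha_n$. Put $M=pT'\beta^n$ and $\eta=\alpha\sqrt M$, and assume $\eta\le1/200$. There are at least $\frac12e^{M/8}$ admissible drivings on these cubes whose evolution operators pairwise satisfy
$$\min_\phi\|U-e^{\mathrm i\phi}U'\|_F\ge\eta/4.$$

*Proof.* Enumerate the $pT'$ slots by $t$, in time order within each cube. Independently in each slot, choose uniformly random signs, and choose uniformly between the unitary and its inverse. The resulting unitary $F_t$ satisfies $\|F_t-I-Y_t\|\le\alpha/100$, where $Y_t$ is its linear part. The sum $Y=\sum_tY_t$ equals $\mathrm i\alpha\sum_P\zeta_PP$, with independent uniform signs $\zeta_P$ on $M$ distinct nonidentity strings.

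Put $\delta^2=\alpha^2\beta^n$. Then $\mathbb EY_t=0$ and $\mathbb EY_t^*Y_t=\delta^2I$. The random inversion makes $\mathbb EF_t$ Hermitian, so
$$I-\mathbb EF_t=\tfrac12\mathbb E(F_t-I)^*(F_t-I),\qquad\|\mathbb EF_t-I\|\le2\delta^2.$$
For $U_t=F_t\cdots F_1$, independence gives $\|\mathbb EU_t-I\|\le2\eta^2$. Hence $\mathbb E\|U_t-I\|_F^2\le4\eta^2$.

By telescoping, the full product $U$ satisfies
$$U-I-Y=\sum_t(\mathbb EF_t-I)U_{t-1}+\sum_tY_t(U_{t-1}-I)+\sum_t(F_t-\mathbb EF_t-Y_t)U_{t-1}.$$
The first sum has norm at most $2\eta^2$. The other two are sums of martingale differences, which are orthogonal in mean square. Their root mean square Frobenius norms are at most $2\eta^2$ and $\eta/100$, respectively. The total is at most $\eta/30$.

By Markov's inequality, at least half of the sign vectors $\zeta$ are realized by a driving with $\|U-I-Y\|_F\le\eta/20$. A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Greedy selection therefore gives at least $\frac12e^{M/8}$ realized vectors at mutual distance at least $M/4$.

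For two of them, $\|Y-Y'\|_F\ge\eta$ and $\|Y'\|_F=\eta$. Both $Y$ and $Y'$ are traceless, so
$$\|(I+Y)-e^{\mathrm i\phi}(I+Y')\|_F^2=|1-e^{\mathrm i\phi}|^2+\|Y-e^{\mathrm i\phi}Y'\|_F^2\ge\eta^2/4.$$
Here the first term suffices if $|1-e^{\mathrm i\phi}|\ge1/2$, and the second suffices otherwise. The evolution operators are therefore at distance at least $\eta/2-\eta/10\ge\eta/4$. ∎

### 6.3. Counting circuits

*Proof of the lower bounds in Theorem 2.4.* Suppose that $G$ gates suffice for all admissible drivings. We may assume $G\le(NT/\varepsilon)^2$. A circuit with $G$ gates involves at most $qN+2G$ qubits. Round each gate to a net of accuracy $\varepsilon/(2G)$. This gives a set $\mathcal N$ of $e^{O(GL)}$ channels such that every circuit is within diamond distance $\varepsilon$ of a member of $\mathcal N$.

We show in both cases that $\ln|\mathcal N|=\Omega(N'T'\beta^n)$, and we choose $n$ at the end. Take $\varepsilon_0$ small enough that both values of $\eta$ below are at most $1/200$.

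*Mixtures.* Apply Lemma 6.2 to all $N'$ cubes, with $\eta=9\sqrt\varepsilon$. Write $|U\rangle$ for the normalized Choi vector of $U$. A mixture within $\varepsilon$ of $U$ has a Choi state whose overlap with $|U\rangle$ is at least $1-\varepsilon/2$. By linearity, so does one of its circuits. Some member of $\mathcal N$ therefore has a Choi state $\varrho$ with $\langle U|\varrho|U\rangle\ge1-\varepsilon$.

Suppose that the same member serves $U$ and $U'$. The largest eigenvalue of $|U\rangle\langle U|+|U'\rangle\langle U'|$ is $1+|\langle U|U'\rangle|$, so $|\langle U|U'\rangle|\ge1-2\varepsilon$. Then
$$\min_\phi\|U-e^{\mathrm i\phi}U'\|_F\le2\sqrt\varepsilon<\eta/4.$$
Hence the evolution operators of Lemma 6.2 require distinct members of $\mathcal N$.

*A single circuit.* Apply Lemma 6.2 to each cube separately, with $\eta=64\varepsilon/N'$. Each cube has an alphabet of $A\ge\frac12\exp(T'\beta^n/8)$ drivings. Greedy selection gives at least $(A/4)^{N'/2}$ drivings of $\Lambda$, any two of which differ in at least $N'/2$ cubes.

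For two of these drivings, $U^*U'$ is a tensor product over the cubes. In a cube where they differ, the factor has two eigenvalues at arc distance at least $\eta/4$. Otherwise it would be closer than $\eta/4$ to a multiple of the identity by a phase.

If one of these arcs is at least $\pi/2$, use it alone. If not, add arcs from different cubes until their sum exceeds $\pi/2$ or all are used. In either case, $U^*U'$ has two eigenvalues at arc distance at least $\min(\pi/2,N'\eta/8)=8\varepsilon$.

On an equal superposition of the two eigenvectors, the outputs of $U$ and $U'$ differ in trace norm by at least $2\sin(4\varepsilon)>4\varepsilon$. Each evolution is within $2\varepsilon$ of a member of $\mathcal N$, so these members are again distinct.

*Choice of $n$.* Put $\theta=\sqrt{\varepsilon/(NT)}$ for mixtures and $\theta=\varepsilon/(N\sqrt T)$ for a single circuit. In both cases, the required amplitude $\alpha=\eta/\sqrt M$ is at most $\theta L^{C}$ for a constant $C$. Let $n$ be the largest integer with $\alpha_n\ge\theta L^C$. By (6.1),
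$$n=(1-o(1))\sqrt{\frac{2\ln(1/\theta)}{\nu\ln(4\beta)}}.$$
In particular, $n\to\infty$ and $n\le L$ eventually. Comparing the two bounds on $|\mathcal N|$ gives $G\ge NT\beta^n/L^{O(1)}$. Therefore
$$\liminf\frac{\ln(G/NT)}{\sqrt{\ln(1/\theta)}}\ge\sqrt{\frac2{s+1}\cdot\frac{\ln\beta}\ell\cdot\frac{\ln\beta}{\ln(4\beta)}}.$$

By Proposition 5.5, $(\ln\beta)/\ell$ can be arbitrarily close to $\kappa$. By Lemma 5.3, we can make $\beta$ and $\ell$ arbitrarily large without changing this ratio. The right-hand side therefore approaches $\sqrt{2\kappa/(s+1)}$. ∎

## 7. Examples

### 7.1. Free models and their perturbations

The translation-invariant models of [1] are free. In the classical Ising model, every component is a single generator. For periodic Kitaev chains, XY chains and transverse-field Ising chains, every component is a path. For the transverse-field XY chain, the Jordan–Wigner transformation supplies the labels.

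In a free-fermionic component, no generator has three mutually commuting neighbors, because two of their labels would share exactly one mode. This gives a quick test.

- The generator $\sigma^x_1\sigma^x_2$ has the commuting neighbors $\sigma^y_0\sigma^y_1$, $\sigma^y_2\sigma^y_3$ and $\sigma^z_2\sigma^z_3$. So adding $\sigma^z\sigma^z$ couplings to an XY or transverse-field XY chain gives $\kappa>0$.
- The generator $\sigma^x_1$ has the commuting neighbors $\sigma^z_0\sigma^z_1$, $\sigma^z_1\sigma^z_2$ and $\sigma^z_1$. So adding a longitudinal field to the transverse-field Ising chain gives $\kappa>0$.

### 7.2. The general qubit chain

**Proposition 7.1.** For the qubit chain generated by all one-site and nearest-neighbor strings, $\kappa=\ln\frac{3+\sqrt{13}}2$.

*Proof.* Consider a string that spans $n\ge2$ sites and has $p$ identities inside its span. We claim that its order is $n-1+p$.

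A generator that anticommutes with a string does so at exactly one site, and that site remains occupied. Each commutator thus adds or removes at most one site, and it adds sites only next to occupied ones. Every site in the final span must therefore be occupied at some stage. Starting from at most two sites, this takes at least $n-2$ additions and $p$ removals.

Conversely, let $n\ge3$. If the second site from the right is empty, one commutator fills it. If it is occupied, one commutator removes the last site. After $n-2+p$ such steps we reach a generator, and the steps are reversible. This proves the claim.

The two end sites have nine possible values and contribute $1$ to the order. Each occupied interior site has three values and contributes $1$. Each empty interior site contributes $2$. The generating function by order is therefore $9x/(1-3x-x^2)$, whose smallest pole is $x=(\sqrt{13}-3)/2$. ∎

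For example, take $T=1$ and a fixed $\varepsilon\le\varepsilon_0$. The worst-case number of gates for a driven chain of $N$ qubits is then
$$N\exp\big((1.5458\ldots+o(1))\sqrt{\ln N}\big).$$

## 8. Conclusions

The Trotter circuits of every translation-invariant Pauli model can be compressed, with their own gates, to a depth that is independent of the number of time-steps. For free models the overhead above $NT$ is at most polylogarithmic, and for the chains of [1] exact compression is better still at long times. For every other model, Theorem 2.4 gives the optimal overhead to leading order in the exponent, for all times and inverse errors that are subexponential in the side length of the lattice and all sufficiently small errors.

These results are asymptotic and concern the worst case over couplings that vary independently in space and time. The lower bounds do not apply to spatially uniform drivings, and we have not analyzed Algorithm 1 in floating-point arithmetic.

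## References

[1] D. Camps, E. Kökcü, L. Bassman, W. A. de Jong, A. F. Kemper, and R. Van Beeumen, *An algebraic quantum circuit compression algorithm for Hamiltonian simulation*, arXiv:2108.03283.

[2] E. Kökcü, D. Camps, L. Bassman, J. K. Freericks, W. A. de Jong, R. Van Beeumen, and A. F. Kemper, *Algebraic compression of quantum circuits for Hamiltonian evolution*, arXiv:2108.03282.

[3] E. Kökcü, D. Camps, L. Bassman Oftelie, W. A. de Jong, R. Van Beeumen, and A. F. Kemper, *Algebraic compression of free fermionic quantum circuits: particle creation, arbitrary lattices and controlled evolution*, arXiv:2303.09538.

[4] D. Poulin, A. Qarry, R. D. Somma, and F. Verstraete, *Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space*, Phys. Rev. Lett. 106 (2011), 170501.

[5] K. Sharma and M. C. Tran, *Hamiltonian simulation in the interaction picture using the Magnus expansion*, arXiv:2404.02966.

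[6] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low, *Quantum algorithm for simulating real time evolution of lattice Hamiltonians*, arXiv:1801.03922.

[7] K. Murota, J. W. Dai, and B. Koczor, *Product formulae with exponentially improved overhead*, arXiv:2611.37887.

[8] Z. Shen, Y. Wu, P. Yao, X. Yuan, and Y. Zhang, *Toward an optimal quantum algorithm for geometrically local Hamiltonian simulation*, arXiv:2610.01839.

[9] H. Mackay, D. Kim, T. V. Vu, and T. Kuwahara, *Optimal low-rank compression of quantum dynamics*, arXiv:2609.27497.

[10] A. Chapman and S. T. Flammia, *Characterization of solvable spin models via graph invariants*, Quantum 4 (2020), 278.

[11] R. Wiersema, E. Kökcü, A. F. Kemper, and B. N. Bakalov, *Classification of dynamical Lie algebras for translation-invariant 2-local spin systems in one dimension*, arXiv:2309.05690.

[12] G. Aguilar, S. Cichy, J. Eisert, and L. Bittel, *Full classification of Pauli Lie algebras*, arXiv:2408.00081.

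[13] D. Abanin, W. De Roeck, W. W. Ho, and F. Huveneers, *A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems*, Comm. Math. Phys. 354 (2017), 809–827.

[14] E. Campbell, *Random compiler for fast Hamiltonian simulation*, Phys. Rev. Lett. 123 (2019), 070503.

[15] D. W. Berry, A. M. Childs, Y. Su, X. Wang, and N. Wiebe, *Time-dependent Hamiltonian simulation with $L^1$-norm scaling*, Quantum 4 (2020), 254.

[16] C.-F. Chen, H.-Y. Huang, R. Kueng, and J. A. Tropp, *Concentration for random product formulas*, PRX Quantum 2 (2021), 040305.

[17] L. Clinton, J. Bausch, and T. Cubitt, *Hamiltonian simulation algorithms for near-term quantum hardware*, Nat. Commun. 12 (2021), 4989.

[18] C. M. Dawson and M. A. Nielsen, *The Solovay–Kitaev algorithm*, Quantum Inf. Comput. 6 (2006), 81–95.

[19] J. M. Hammersley and D. J. A. Welsh, *Further results on the rate of convergence to the connective constant of the hypercubical lattice*, Quart. J. Math. 13 (1962), 108–110.

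[20] C. Reutenauer, *Free Lie Algebras*, Oxford University Press, 1993.

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.
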